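\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{counterexample}[thm]{Counterexample}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\F}{\mathscr F}
\newcommand{\LL}{\mathscr L}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Imm}{\operatorname{Im}}

\title{\bf Functional inequalities on fractional path space over a compact Riemannian manifold}
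\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the law of fractional Brownian motion with Hurst index $H\in(\frac12,1)$ on a compact Riemannian manifold, defined by Cartan development. For every such $H$, and with no curvature condition, the $L^2$ Dirichlet form on path space satisfies a logarithmic Sobolev inequality. The Ornstein--Uhlenbeck form satisfies a weak Poincar\'e inequality, and it has a spectral gap if $H>\frac34$. In contrast with both the Brownian and the flat case, the logarithmic Sobolev inequality for the Ornstein--Uhlenbeck form fails, for every $H\in(\frac12,1)$, on round spheres of dimension at least two and on all compact locally symmetric spaces having a plane of positive curvature.
\end{abstract}

\section{Introduction}

Fix $H\in(\frac12,1)$ and put $\alpha=H-\frac12$. Let $\{W_t:t\in\R\}$ be a two-sided Brownian motion in $\R^d$ on a complete probability space $(\Omega,\F,\PP)$, and let $\F_t$ be the completed $\sigma$-field generated by its increments up to time $t$. We realize fractional Brownian motion as the Volterra process
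\[
B_t=\int_\R F(t,s)\,\dd W_s,\qquad F(t,s)=c_H\big((t-s)_+^\alpha-(-s)_+^\alpha\big),
\]
where $c_H>0$ is chosen so that the coordinates of $B_1$ have variance one.

Let $M$ be a $d$-dimensional compact connected Riemannian manifold without boundary. Denote by $\pi:O(M)\to M$ its orthonormal frame bundle and by $X_1,\dots,X_d$ the canonical horizontal vector fields. Given a frame $U_0$ at $o\in M$, the Young equation
\begin{equation}\label{dev}
\dd U_t=\sum_{i=1}^dX_i(U_t)\,\dd B^i_t,\qquad \gamma_t=\pi(U_t),\qquad t\in[0,1],
\end{equation}
defines fractional Brownian motion $\gamma$ on $M$. Its law $\mu_H$ is the fractional Wiener measure on $P_o(M)=\{\gamma\in C([0,1];M):\gamma_0=o\}$. Any other finite time horizon reduces to this one by rescaling the metric.

Let $\F C$ be the algebra of cylinder functions
\[
G(\gamma)=g\Big(\int_0^1g_1(s,\gamma_s)\dd s,\dots,\int_0^1g_m(s,\gamma_s)\dd s\Big),\quad g\in C^\infty(\R^m),\ g_j\in C^\infty([0,1]\times M).
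\]
Let $\HH$ be the space of absolutely continuous $h:[0,1]\to\R^d$ with $h_0=0$ and $\|h\|_\HH=\|\dot h\|_2<\infty$. The $L^2$-gradient and the Malliavin gradient of $G$ are
\[
DG(t)=\sum_{j=1}^m\partial_jg\;U_t^{-1}\operatorname{grad}g_j(t,\gamma_t),\qquad (\nabla G)'(t)=\int_t^1DG(s)\dd s .
\]
Thus the derivative of $G$ along the vector field $U_th_t$ is $D_hG=\la DG,h\ra_{L^2}$, which equals $\la\nabla G,h\ra_\HH$ if $h\in\HH$. We consider the quadratic forms
\[
\E_{L^2}(G,G)=\int\|DG\|_2^2\,\dd\mu_H,\qquad \E_{OU}(G,G)=\int\|\nabla G\|_\HH^2\,\dd\mu_H .
\]
They satisfy $\E_{OU}\le\E_{L^2}$. We shall see that both are closable, and we write $\LL_{L^2}$ and $\LL_{OU}$ for their generators.

For Brownian motion on $M$, the theory starts from Driver's integration by parts formula \cite{Dr}. Fang \cite{Fa} proved that $\LL_{OU}$ has a spectral gap, and Aida--Elworthy \cite{AE}, Hsu \cite{Hs} and Capitaine--Hsu--Ledoux \cite{CHL} proved the logarithmic Sobolev inequality. The corresponding inequality for $\E_{L^2}$ is due to Gourcy--Wu \cite{GW}; see \cite{RWZZ} for its role in manifold-valued stochastic heat equations.

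For fractional noise in flat space, path space inequalities were obtained by Fan \cite{Fan}, Sun--Guo \cite{SG} and Chen--Sun--Wu \cite{CSW}. Wu--Wen \cite{WW} showed that for real Volterra--Gaussian processes the logarithmic Sobolev, Poincar\'e and weak Poincar\'e inequalities for a closable $\E_{OU}$ are equivalent, and that for fractional Brownian motion they hold exactly when $H\ge\frac12$. Their paper is our starting point. The process \eqref{dev} appears in Baudoin--Coutin \cite[Remark 4.3]{BC}, with an integration by parts formula along Cameron--Martin shifts of $B$. For equations with multiplicative noise satisfying a geometric condition, Baudoin--Ouyang--Tindel \cite{BOT} proved a logarithmic Sobolev inequality at a fixed time. To our knowledge, no Poincar\'e or logarithmic Sobolev inequality for $\E_{L^2}$ or $\E_{OU}$ was known on a curved manifold when $H\ne\frac12$.

For every $M$ and $H$ as above we prove the following.
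\begin{itemize}
\item[(A)] $\E_{L^2}$ satisfies a logarithmic Sobolev inequality (Theorem \ref{LSI}).
\item[(B)] $\E_{OU}$ satisfies a weak Poincar\'e inequality, and $\LL_{OU}$ has a spectral gap if $H>\frac34$ (Theorems \ref{weak} and \ref{gap}).
\item[(C)] If $M$ is locally symmetric and has a plane of positive sectional curvature, then $\E_{OU}$ satisfies no logarithmic Sobolev inequality (Counterexample \ref{counter}).
\end{itemize}
So the Brownian logarithmic Sobolev inequality for $\E_{OU}$ does not extend to any $H\in(\frac12,1)$, and for $H>\frac34$ the equivalence found in \cite{WW} fails on $S^2$. We do not decide whether $\LL_{OU}$ has a gap when $\frac12<H\le\frac34$, and we do not treat $H<\frac12$.

The Brownian proofs use the boundedness of the Ricci term in the integration by parts formula. Here that term becomes a random nonlocal operator, and the bound on the resulting resolvent grows exponentially with the size of $B$. We avoid the resolvent by using self-similarity. Multiplying $B$ by a constant has the same effect in law as changing the speed of time, and a time change commutes with development. This gives an identity of Pohozaev type, in which the vector field $t\dot\gamma_t$ is only a distribution. Its high frequencies have an antisymmetric covariance with $B$, which allows us to replace them by a small vector field. The counterexample comes from paths that run around a circle of one particular radius.

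The rest of the paper has three sections. Section 2 contains the integration by parts formula and the scaling identity. In Section 3 we prove (A) and (B), and in Section 4 we prove (C).

\section{Integration by parts with respect to $\mu_H$}

We fix a small $\delta\in(0,\alpha/3)$ and set
\[
\beta=H-\delta,\qquad \eta=\tfrac12+2\delta<\beta .
\]
Constants $c,C>0$ may depend on $M$, $H$ and on fixed exponents and cutoff functions. We write $\|x\|_{\beta;I}$ for the H\"older seminorm on $I$, omitting $I=[0,1]$. The space of $\beta$-H\"older paths $[0,1]\to\R^d$ starting at $0$ is $C_0^\beta$, and $\tau_\rho x=x_{\cdot-\rho}$. We use Young's estimate
\begin{equation}\label{young}
\Big|\int_s^t(y_r-y_s)\dd x_r\Big|\le C\|y\|_{\beta_1;[s,t]}\|x\|_{\beta_2;[s,t]}|t-s|^{\beta_1+\beta_2},\qquad\beta_1+\beta_2>1,
\end{equation}
which is also valid for Banach-valued paths and a bounded bilinear product. For absolutely continuous $\phi$, integration by parts gives
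\begin{equation}\label{BV}
\Big|\int_s^t\phi\,\dd x\Big|\le\big(\|\phi\|_{L^\infty[s,t]}+\|\dot\phi\|_{L^1[s,t]}\big)\sup_{r\in[s,t]}|x_r-x_s| .
\end{equation}

\subsection{The development map}

Embed $O(M)$ in a Euclidean space, and solve \eqref{dev} with $x\in C_0^\beta$ in place of $B$. We use the following standard facts (see \cite[Chapters 10--11]{FV} and \cite{HN,NS}). The map $x\mapsto U$ is continuously Fr\'echet differentiable, its derivative is bounded by $C\exp(C\|x\|_\beta^{1/\beta})$, and
\begin{equation}\label{Uvar}
|U_t-U_s|\le C\|x\|_{1/\beta\text{-var};[s,t]}\le C\|x\|_\beta|t-s|^\beta .
\end{equation}
The first inequality is the usual local estimate when the variation is at most one, and follows from compactness otherwise.

We call $\Psi\in C^1(C_0^\beta)$ \emph{regular} if $\Psi$ and its derivative are bounded by $C_\Psi\exp(C_\Psi\|x\|_\beta^{1/\beta})$. As $1/\beta<2$, Fernique's theorem shows that this bound has all moments at $x=B$. Regular functions form an algebra. It contains every $G\in\F C$ and, with constants uniform in $t$, the coordinates of $DG(t)$. We denote by $\partial_h\Psi$ the ordinary derivative in the direction $h\in C_0^\beta$. Inside expectations, functionals are evaluated at $x=B$.

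Let $R_U$ be the curvature tensor in the frame $U$, with the sign for which $R(a,b)c=\la b,c\ra a-\la a,c\ra b$ on the unit sphere. Define paths of skew-symmetric matrices by
\[
Y_t(e)=\int_0^tR_{U_s}(e,\dd x_s),\quad e\in\R^d,\qquad q(h)_t=\int_0^t\dd Y_s(h_s).
\]
The second definition makes sense for $\beta$-H\"older and for absolutely continuous $h$. By \eqref{young} and \eqref{Uvar},
\begin{equation}\label{Ybound}
\|Y\|_{\beta;[s,t]}\le C\|x\|_\beta\big(1+\|x\|_\beta|t-s|^\beta\big).
\end{equation}

Suppose that a smooth path $\gamma$ is varied with variation field $Uh$. Commuting covariant derivatives shows that the covariant variation of $U$ is $-Uq(h)$. Hence the variation of $\dot x=U^{-1}\dot\gamma$ is $\dot h+q(h)\dot x$. By smooth approximation in $C_0^\eta$, for all $x,h\in C_0^\beta$ the direction $h+\int_0^\cdot q(h)\dd x$ produces the variations $Uh$ of $\gamma$ and $-Uq(h)$ of $U$. We therefore extend $D_h$ from $\F C$ to regular functions by
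\begin{equation}\label{Dh}
D_h\Psi=\partial_h\Psi+\partial_{\int_0^\cdot q(h)\dd x}\Psi .
\end{equation}

\subsection{The operators $K$ and $\Lambda$}

For $v\in L^2(\R;\R^d)$ put $Kv(t)=\int F(t,s)v_s\dd s$. Then $k=Kv$ satisfies $\dot k=\psi*v$, where $\psi(t)=\alpha c_Ht_+^{\alpha-1}$. The Hardy--Littlewood inequality for fractional integrals and the identity $\|\psi-\tau_\rho\psi\|_1=C\rho^\alpha$ give
\begin{equation}\label{K1}
\|\dot k\|_{L^{1/(1-H)}(\R)}\le C\|v\|_2,\qquad \|\dot k-\tau_\rho\dot k\|_{L^2(\R)}\le C\rho^\alpha\|v\|_2 .
\end{equation}
By H\"older's inequality, for every interval $I$,
\begin{equation}\label{K2}
\|\dot k\|_{L^1(I)}\le C|I|^H\|v\|_2,\qquad\|\dot k\|_{L^2(I)}\le C|I|^\alpha\|v\|_2 .
\end{equation}
Conversely, let $h$ vanish on $(-\infty,0]$ and let $\dot h$ be $\beta$-H\"older on $(-\infty,1]$. By Marchaud's formula \cite[\S13]{SKM}, $h=Kv$ on $[0,1]$, where
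\begin{equation}\label{march}
v_t=C1_{[0,1]}(t)\int_0^\infty\frac{\dot h_t-\dot h_{t-\rho}}{\rho^{1+\alpha}}\dd\rho .
\end{equation}

For a path $x$ on $(-\infty,1]$ set
\[
N(x)=1+\sup_{s<t,\ -1\le t\le1}\frac{|x_t-x_s|}{|t-s|^\beta+|t-s|},\qquad N=N(B).
\]
The random variable $N$ is finite, so it has a Gaussian tail. Also $N(Kv)\le1+C\|v\|_2$. If $N(x)<\infty$ and $-1\le r<s\le1$, define
\[
\Theta^x(r,s)=\frac{\sin\pi\alpha}{\pi c_H}\int_{-\infty}^r(s-w)^{-1-\alpha}\dd x_w .
\]
The integral is understood as $(1+\alpha)\int_{-\infty}^r(s-w)^{-2-\alpha}(x_r-x_w)\dd w$. Since
\[
\alpha\int_w^r(s-z)^{-1-\alpha}(z-w)^{\alpha-1}\dd z=\frac1{s-w}\Big(\frac{r-w}{s-r}\Big)^\alpha,
\]
Fubini's theorem gives
\begin{equation}\label{ThetaW}
\Theta^B(r,s)=\frac{\sin\pi\alpha}\pi\int_{-\infty}^r\Big(\frac{r-w}{s-r}\Big)^\alpha\frac{\dd W_w}{s-w}.
\end{equation}
The same formula holds for $\Theta^{Kv}$, with $v_w\dd w$ in place of $\dd W_w$. Put $B^r_t=c_H\int_r^{t\vee r}(t-s)^\alpha\dd W_s$. Then, for $0\le r\le t\le1$,
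\begin{equation}\label{pred}
B_t-B_r=B^r_t+c_H\int_r^t(t-s)^\alpha\Theta^B(r,s)\dd s .
\end{equation}
This is a form of the classical prediction formula (cf.\ \cite{GN}). To check it, differentiate the coefficients of $\dd W_w$, $w<r$, with respect to $t$ and use
\[
\int_0^1\frac{z^{-\alpha}(1-z)^{\alpha-1}}{z+y}\dd z=\frac\pi{\sin\pi\alpha}\,y^{-\alpha}(1+y)^{\alpha-1},\qquad y>0 .
\]

For an $\eta$-H\"older matrix-valued path $q$ vanishing on $(-\infty,0]$, set
\[
\Lambda^x(q)_s=\int_0^s\dd q_r\,\Theta^x(r,s),\quad s\in[0,1],\qquad [q]=\sup_{0<\rho\le1}\rho^{-\eta}\|q-\tau_\rho q\|_{L^2[0,1]}\le\|q\|_\eta .
\]
The Young integral is improper at $r=s$. We write $\Lambda=\Lambda^B$.

\begin{lem}\label{comm}
The integral $\Lambda^x(q)_s$ converges, and
\begin{equation}\label{comm1}
\|\Lambda^x(q)\|_2\le CN(x)[q].
\end{equation}
If $q$ is $\beta$-H\"older and vanishes on $[0,s_0]$, then for $s\ge s_0$,
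\begin{equation}\label{comm2}
|\Lambda^x(q)_s|\le CN(x)\|q\|_{\beta;[s_0,s]}(s-s_0)^{2\beta-1-\alpha}.
\end{equation}
\end{lem}

\begin{proof}
Put $\Theta_\rho(s)=\Theta^x(s-\rho,s)$, so that $\Lambda^x(q)=-\int_0^1\dd_\rho(\tau_\rho q)\,\Theta_\rho$. For $\rho,\rho'\in[\rho_0,2\rho_0]\subset(0,1]$, the definition of $\Theta^x$ and \eqref{BV} yield
\[
\|\Theta_\rho\|_\infty\le CN(x)\rho_0^{\beta-1-\alpha},\qquad\|\Theta_\rho-\Theta_{\rho'}\|_\infty\le CN(x)\rho_0^{-1-\alpha}|\rho-\rho'|^\beta .
\]
Moreover, $\|\tau_\rho q-\tau_{\rho'}q\|_{L^2[0,1]}\le[q]\,|\rho-\rho'|^\eta$. Apply \eqref{young} to the product $L^2\times L^\infty\to L^2$. The integral over $[\rho_0,2\rho_0]$ has $L^2$-norm at most $CN(x)[q]\rho_0^{\eta+\beta-1-\alpha}=CN(x)[q]\rho_0^\delta$. Summing over dyadic $\rho_0$ proves \eqref{comm1}.

The same argument at a fixed $s$, with $\|q\|_\eta$ in place of $[q]$, proves convergence. With $\beta$ in place of $\eta$ it gives \eqref{comm2}, because only $\rho\le s-s_0$ contributes.
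\end{proof}

For an adapted path $h$ we put
\[
\Xi(h)=\int_0^1\la\Lambda(q(h))_s,\dd W_s\ra .
\]

\begin{thm}[\textbf{Integration by parts formula}]\label{IBP}
Let $\Psi$ be regular.

$(1)$ If $v$ is progressively measurable on $(-\infty,1]$ and $\|v\|_2$ has all moments, then
\[
\EE[\partial_{Kv}\Psi]=\EE\Big[\Psi\int_{-\infty}^1\la v,\dd W\ra\Big].
\]

$(2)$ If $h\in C_0^\beta$ is adapted and $\|h\|_\beta$ has all moments, then
\[
\EE[D_h\Psi]=\EE[\partial_h\Psi]+\EE[\Psi\,\Xi(h)].
\]
\end{thm}

\begin{proof}
Part (1) is the duality between the Malliavin derivative and the It\^o integral \cite[\S1.3]{Nu}. By \eqref{Dh} and (1), part (2) follows once we show that
\begin{equation}\label{rot}
\EE[\partial_{\int_0^\cdot q\,\dd B}\Psi]=\EE[\partial_{K\Lambda(q)}\Psi]
\end{equation}
for every adapted skew-symmetric $q$ with $q_0=0$ such that $\|q\|_\beta$ has all moments. The averages $n\int_{t-1/n}^tq_s\dd s$ are adapted and lie within $Cn^{\eta-\beta}\|q\|_\beta$ of $q$ in $\|\cdot\|_\eta$. By \eqref{young} and \eqref{comm1}, we may assume that $q$ is $C^1$ and that $\|\dot q\|_\infty$ has all moments. Then \eqref{pred} and Fubini's theorem give
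\[
\int_0^tq\,\dd B=\int_0^t\dot q_r(B_t-B_r)\dd r=\int_0^1\dot q_rB^r_t\,\dd r+K\Lambda(q)(t).
\]
Fix $r$. The matrix $\dot q_r$ and the path $B-B^r$ are $\F_r$-measurable, while $B^r$ is independent of $\F_r$ and has a rotation invariant law. Hence $B+(\e^{\lambda\dot q_r}-I)B^r$ has the law of $B$ for every $\lambda\in\R$. Since $\|B^r\|_\beta$ has a Gaussian tail, uniformly in $r$, we may differentiate at $\lambda=0$. We obtain $\EE[\partial_{\dot q_rB^r}\Psi]=0$, and integration in $r$ proves \eqref{rot}.
\end{proof}

\begin{remark}
Removing an adapted rotation of the noise is the idea behind the Brownian formula; see Driver \cite{Dr} and Cruzeiro--Malliavin \cite{CM}. Here $\Lambda(q(h))$ takes the place of $\frac12\Ric_Uh$.
\end{remark}

\subsection{A scaling identity}

Fix an even $\chi\in C_c^\infty((-1,1);[0,1])$ with $\chi=1$ on $[-\frac12,\frac12]$. For $0<\eps\le1$ let
\[
a(r)=H\operatorname{sgn}(r)|r|^{2\alpha},\qquad a^\eps(r)=a(r)(1-\chi(r/\eps)).
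\]
The function $a'(r)=H(2H-1)|r|^{2H-2}$ is the covariance of the noise $\dot B$. Its Fourier transform is $|\hat\psi(\omega)|^2=\lambda_H|\omega|^{-2\alpha}$, with $\lambda_H>0$. The smooth kernel
\[
A^\eps(s,t)=\tfrac12\big((s+t)a^\eps(s-t)+ta^\eps(t)-sa^\eps(s)\big)
\]
is antisymmetric and vanishes for $s=0$.

\begin{lem}\label{V}
There are Gaussian processes $V^\eps$, with paths in $\HH$ and given by Wiener integrals against $W$, with the following properties.

$(1)$ $\EE[B^j_s(V_t^\eps)^i]=\delta_{ij}A^\eps(s,t)$ for $s,t\in[0,1]$.

$(2)$ As $\eps\to0$, $\int_0^\cdot V_t^\eps\dd t\to\int_0^\cdot(t\,\dd B_t-HB_t\dd t)$ in $L^2(\PP;C_0^\beta)$.

$(3)$ Let $V^\eps[v]$ be obtained by replacing $\dd W$ with $v\,\dd s$. Then
\begin{align*}
\EE\|V^\eps\|_2^2&\le C\eps^{2H-2},&\|V^\eps[v]\|_2&\le C\|v\|_2,\\
\EE\|V^\eps\|_\HH^2&\le C\eps^{2H-4},&\|V^\eps[v]\|_\HH&\le C\eps^{H-3/2}\|v\|_2 .
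\end{align*}
\end{lem}

\begin{proof}
Put $\bar a^\eps(r)=ra^\eps(r)$. The smooth functions $(a^1)'$ and $(\bar a^1)''$ differ from $a'$ and $2Ha'$ by compactly supported integrable functions, and all their derivatives of positive order are integrable. Their Fourier transforms are therefore $m_1|\hat\psi|^2$ and $m_2|\hat\psi|^2$, where $m_1,m_2$ are real, even, continuous and rapidly decreasing, with $m_1(0)=1$ and $m_2(0)=2H$. Let $\psi_i^\eps\in L^2(\R)$ have Fourier transform $m_i(\eps\,\cdot)\hat\psi$, and define
\[
\xi_i(t)=\int_\R\psi_i^\eps(t-s)\dd W_s,\qquad V_t^\eps=t\xi_1(t)-\frac12\int_0^t\xi_2(r)\dd r .
\]
The cross-covariances of $\xi_1$ and $\xi_2$ with $\dot B$ are $(a^\eps)'$ and $(\bar a^\eps)''$. Hence, in each coordinate, the covariance of $B_s$ and $V_t^\eps$ is
\[
t\big(a^\eps(s-t)+a^\eps(t)\big)-\tfrac12\big(\bar a^\eps(s)+\bar a^\eps(t)-\bar a^\eps(s-t)\big)=A^\eps(s,t).
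\]
This proves (1).

By Plancherel's theorem, $\EE|\int_s^t\xi_i|^2\le C|t-s|^{2H}$ uniformly in $\eps$, and $\int_0^t\xi_i\to m_i(0)B_t$ in $L^2(\PP)$ for each $t$. Interpolation and Kolmogorov's criterion upgrade this to convergence in $L^2(\PP;C_0^\beta)$, which gives (2).

The two variance bounds in (3) follow from Plancherel's theorem as well. For $V^\eps[v]$, the frequencies $|\omega|\le1$ contribute at most $C\|v\|_2$ to $\psi_i^\eps*v$ in $C^1$, since $2\alpha<1$. For $|\omega|>1$ use $|m_i(\eps\omega)\hat\psi(\omega)|\le C$ and $|\omega\, m_i(\eps\omega)\hat\psi(\omega)|\le C\eps^{\alpha-1}$.
\end{proof}

For $0<\sigma\le1$ put $A_\sigma=A^{\sigma/2}-A^\sigma$. With $(e_i)$ the standard basis of $\R^d$, define
\begin{equation}\label{Zdef}
Z_t^\sigma=-\sum_{i=1}^d\Big(q\big(A_\sigma(\cdot,t)e_i\big)_t\,e_i+\Xi\big(A_\sigma(\cdot,t)e_i\big)\,e_i\Big).
\end{equation}
Since $A_\sigma(s,0)=A_\sigma(s,s)=0$, the ordinary and stochastic Fubini theorems show that $Z^\sigma\in\HH$, and that $\dot Z^\sigma$ is given by \eqref{Zdef} with $\partial_tA_\sigma$ in place of $A_\sigma$.

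\begin{thm}[\textbf{Scaling identity}]\label{scal}
For $f\in\F C$, $0<\eps\le1$ and $\sigma_j=2^{-j}\eps$,
\[
H\,\EE[\partial_Bf-D_Bf]=\EE[D_{V^\eps}f]+\sum_{j\ge0}\EE[D_{Z^{\sigma_j}}f].
\]
\end{thm}

\begin{proof}
For $\lambda\le1$, the path $\lambda^HB$ has the law of $B_{\lambda\cdot}$, whose development is $\gamma_{\lambda\cdot}$. The function
\[
\lambda\longmapsto\int_0^1g_j(s,\gamma_{\lambda s})\dd s=\lambda^{-1}\int_0^\lambda g_j(s/\lambda,\gamma_s)\dd s
\]
is $C^1$ on $[\frac12,1]$, with derivative bounded uniformly in $\gamma$. By the chain rule for Young integrals, its derivative at $1$ is $\int_0^1s\la\operatorname{grad}g_j(s,\gamma_s),\dd\gamma_s\ra$. Differentiating the equality in law gives
\[
H\,\EE[\partial_Bf]=\EE\int_0^1t\la Df(t),\dd B_t\ra .
\]
Since $Df$ is bounded and $\|Df\|_\beta\le C_fN$, Lemma \ref{V}(2) implies
\[
H\,\EE[\partial_Bf-D_Bf]=\lim_{\sigma\to0}\EE[D_{V^\sigma}f].
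\]
It remains to prove that $\EE[D_{V^{\sigma/2}-V^\sigma}f]=\EE[D_{Z^\sigma}f]$.

Put $h^{t,i}=A_\sigma(\cdot,t)e_i$, and let $Df^i(t)$ be the coordinates of $Df(t)$. By Lemma \ref{V}(1) and both parts of Theorem \ref{IBP},
\begin{align*}
\EE[D_{V^{\sigma/2}-V^\sigma}f]&=\sum_i\int_0^1\EE\big[\partial_{h^{t,i}}(Df^i(t))\big]\dd t\\
&=\sum_i\int_0^1\EE\big[D_{h^{t,i}}(Df^i(t))-Df^i(t)\,\Xi(h^{t,i})\big]\dd t .
\end{align*}
Write $\phi_j(t)=U_t^{-1}\operatorname{grad}g_j(t,\gamma_t)$ and $S_t=\sum_j\partial_jg\,U_t^{-1}\operatorname{Hess}g_j(t,\gamma_t)U_t$. The variation formulas of Section 2.1 give
\[
D_h(Df(t))=\sum_{j,l}\partial_j\partial_lg\;\phi_j(t)\int_0^1\la\phi_l(s),h_s\ra\dd s+S_th_t+q(h)_tDf(t).
\]
Take $h=h^{t,i}$ and the $i$-th coordinate, sum over $i$, and integrate in $t$. The first term gives
\[
\sum_{j,l}\partial_j\partial_lg\iint A_\sigma(s,t)\la\phi_j(t),\phi_l(s)\ra\dd s\dd t=0
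\]
by antisymmetry. The second vanishes because $A_\sigma(t,t)=0$. As $q$ is skew-symmetric, the third gives $-\int_0^1\la Df(t),\sum_iq(h^{t,i})_te_i\ra\dd t$. Comparison with \eqref{Zdef} completes the proof.
\end{proof}

\begin{remark}
The second half of this proof is a version of the classical fact that the divergence of an antisymmetric tensor field is divergence free. The first term of \eqref{Zdef} comes from the brackets of the vector fields $Uh$, which were computed for Brownian motion in \cite{CM}.
\end{remark}

\section{Functional inequalities and spectral gaps}

\subsection{Closability and the weak Poincar\'e inequality}

Let $h\in C_c^\infty((0,1];\R^d)$ be deterministic. By \eqref{march} and Theorem \ref{IBP}, there is $\delta_h\in\bigcap_{p<\infty}L^p(\PP)$ such that
\begin{equation}\label{adj}
\EE[G\,D_h\Psi]=\EE[\Psi\,(G\delta_h-D_hG)]
\end{equation}
for all regular $G$ and $\Psi$. Such $h$ are dense in $\HH$ and in $L^2$, and $\F C$ is dense in $L^2(\mu_H)$. Hence $\nabla$ and $D$ are closable. By the chain rule, the closures $(\E_{OU},\D(\E_{OU}))$ and $(\E_{L^2},\D(\E_{L^2}))$ are Dirichlet forms.

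\begin{thm}[\textbf{Weak Poincar\'e inequality (O-U case)}]\label{weak}
Let $M$ be compact and $H\in(\frac12,1)$. Then
\begin{equation}\label{L1}
\EE|G-\EE G|\le C\,\E_{OU}(G,G)^{1/2},\qquad G\in\D(\E_{OU}).
\end{equation}
Consequently, for bounded $G\in\D(\E_{OU})$ and $r>0$,
\[
\Var_{\mu_H}(G)\le \frac Cr\,\E_{OU}(G,G)+r\operatorname{Osc}(G)^2,
\]
where $\operatorname{Osc}(G)$ is the essential oscillation of $G$.
\end{thm}

\begin{proof}
Put $\mathcal Tw=1_{[0,1]}\Lambda(q(Kw))$. By \eqref{Ybound}, \eqref{K2} and \eqref{comm1}, we have $\|\mathcal Tw\|_2\le CN^3\|w\|_2$. If $w$ is supported in $[0,1]$, then $Kw=c_H\int_0^1(\cdot-s)_+^\alpha w_s\dd s$, as a Bochner integral in the space of absolutely continuous paths. Applying \eqref{BV}, \eqref{Ybound} and \eqref{comm2} to each path $(\cdot-s)_+^\alpha w_s$, we obtain
\[
|\mathcal Tw(t)|\le C\int_0^t\big(N^2(t-s)^{2\beta-1}+N^3(t-s)^{3\beta-1}\big)|w_s|\dd s .
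\]
For the norm $\|\e^{-\lambda\cdot}w\|_{L^2[0,1]}$, the operator $\mathcal T$ thus has norm at most $C(N^2\lambda^{-2\beta}+N^3\lambda^{-3\beta})$. This is at most $\frac12$ when $\lambda$ is a large multiple of $N^{1/\beta}$.

Given $v\in L^2(-\infty,1]$, we can now solve $w+\mathcal Tw=v$. Take $w=v$ on $(-\infty,0)$, and on $[0,1]$ apply the Neumann series of $(I+\mathcal T)^{-1}$ to $v-\mathcal T(v1_{(-\infty,0)})$. This preserves progressive measurability, and
\[
\|w\|_2\le C\exp(CN^{1/\beta})\|v\|_2 .
\]

Let $G\in\F C$ and $S=\operatorname{sgn}(G-\EE G)$. Write $S=\EE S+\int_{-\infty}^1\la v,\dd W\ra$. By the Burkholder--Davis--Gundy inequality, every moment of $\|v\|_2$ is bounded independently of $G$. Take $w$ as above and $h=Kw$. Then $\EE\|h\|_\HH^2\le C$ by \eqref{K2}, and Theorem \ref{IBP} gives
\[
\EE|G-\EE G|=\EE\Big[G\int_{-\infty}^1\la w+\mathcal Tw,\dd W\ra\Big]=\EE[D_hG]\le C\,\E_{OU}(G,G)^{1/2}.
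\]
This proves \eqref{L1} by density. The last assertion follows from $\Var(G)\le\operatorname{Osc}(G)\,\EE|G-\EE G|$.
\end{proof}

\subsection{Densities with large entropy}

The following lower bounds on Fisher information are the main step. As usual, $\Ent(f)=\EE[f\log f]-\EE f\log\EE f$.

\begin{prp}\label{key}
There are $c>0$ and $\ell_0\ge1$ with the following property. Suppose that $\ell\ge\ell_0$ and that $f\in\F C$ satisfies
\[
\inf f>0,\qquad\EE f=1,\qquad f\le\e^\ell,\qquad\Ent(f)\ge\ell/2 .
\]
Then $\EE[\|Df\|_2^2/f]\ge c\ell$. If $H>\frac34$ and $0<\theta<\frac{4H}3-1$, then also $\EE[\|\nabla f\|_\HH^2/f]\ge c\ell^\theta$, with $c$ and $\ell_0$ depending on $\theta$.
\end{prp}

\begin{proof}
Fix $\kappa\in(\frac1{2H},1)$, taking $\kappa=\frac23$ for the second assertion, and put $\eps=\ell^{-\kappa}$. We take $\delta$ so small that
\begin{equation}\label{kappa}
\kappa\beta>\tfrac12,\qquad\kappa(\tfrac12+\delta)<\tfrac12 .
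\end{equation}
Step 5 imposes further smallness conditions on $\delta$, depending only on $H,\kappa,\theta$. Let $\nu=f\,\PP$. We write $X\preceq\lambda$ if $\|X\|_{L^p(\nu)}\le C_p\lambda$ for all $p<\infty$, with $C_p$ independent of $f$, $\ell$ and of the scale $\sigma$ below. Such bounds can be multiplied.

\medskip
\textbf{Step 1: The drift of $\nu$.}
The martingale $f_t=\EE[f\,|\,\F_t]$ lies between two positive constants. Write $\dd f_t=f_t\la u_t,\dd W_t\ra$, with $u=0$ after time $1$. Then $\|u\|_2$ has all moments. By Girsanov's theorem, $\tilde W=W-\int_0^\cdot u\,\dd s$ is a Brownian motion under $\nu$, and
\[
\log f=\int\la u,\dd\tilde W\ra+\tfrac12\|u\|_2^2\le\ell .
\]
Taking expectations gives $\EE_\nu\|u\|_2^2=2\Ent(f)\ge\ell$. By the Burkholder--Davis--Gundy inequality, the $L^{2p}(\nu)$-norm $x_p$ of $\|u\|_2$ satisfies $x_p^2\le2\ell+C_px_p$.

Write $B=\tilde B+k$ with $k=Ku$, and put $\tilde N=N(\tilde B)$. Under $\nu$, the process $\tilde B$ is a fractional Brownian motion. Hence
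\begin{equation}\label{sizes}
\|u\|_2\preceq\ell^{1/2},\qquad\tilde N\preceq1,\qquad N\preceq\ell^{1/2},\qquad N\eps^\beta\preceq1 .
\end{equation}
Split $Y=\tilde Y+\int_0^\cdot y_s\dd s$, where
\[
\tilde Y_t(e)=\int_0^tR_{U_s}(e,\dd\tilde B_s),\qquad y_s(e)=1_{[0,1]}(s)R_{U_s}(e,\dot k_s).
\]
By \eqref{young} and \eqref{Uvar}, $\|\tilde Y\|_{\beta;I}\le C\tilde N(1+N|I|^\beta)$. Together with \eqref{K2}, this gives
\begin{equation}\label{Ysizes}
L:=\sup_{|I|\le2\eps}\|\tilde Y\|_{\beta;I}\preceq1,\qquad\|y\|_2\preceq\ell^{1/2},\qquad\|Y\|_\beta\preceq\ell^{1/2}.
\end{equation}

\medskip
\textbf{Step 2: An estimate at one scale.}
Let $0<\sigma\le\eps$, $\varphi\in C_c^\infty(-1,1)$ and $|e|=1$. For $t\in[0,1]$ put $\varphi_t(s)=\varphi((s-t)/\sigma)$, $I_t=[t-\sigma,t+\sigma]$ and
\[
q^t=q(\varphi_te)=\tilde q^t+\bar q^t,\qquad\tilde q^t=\int_0^\cdot\varphi_t\,\dd\tilde Y(e),\qquad\bar q^t=\int_0^\cdot\varphi_t(s)\,y_s(e)\dd s .
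\]
We claim that
\begin{equation}\label{one}
\Big(\int_0^1\big(|q^t_t|^2+\|\Lambda(q^t)\|_2^2\big)\dd t\Big)^{1/2}\preceq\sigma^{-3\delta}\big(\sigma^H\ell^{1/2}+\sigma\ell\big),
\end{equation}
and that $\sigma\ell$ can be replaced by $\sigma^{2-H}\ell$ if $H>\frac34$ and $\int\varphi=0$.

The path $\tilde q^t$ varies only on $I_t$, and $\|\tilde q^t\|_\beta\le CL$ by \eqref{BV}. Therefore
\[
\|\tilde q^t-\tau_\rho\tilde q^t\|_{L^2[0,1]}\le CL(\rho\wedge\sigma)^\beta(\rho\vee\sigma)^{1/2},\qquad\text{so}\qquad[\tilde q^t]\le CL\sigma^{H-3\delta}.
\]
Using the $L^2$- and $L^1$-norms of the derivative of $\bar q^t$, we find
\[
\|\bar q^t-\tau_\rho\bar q^t\|_{L^2[0,1]}\le C\big(\rho\wedge\sqrt{\rho\sigma}\big)\|y\|_{L^2(I_t)}.
\]
Since $\int\|y\|_{L^2(I_t)}^2\dd t\le2\sigma\|y\|_2^2$, the $L^2(\dd t)$-norm of $[\bar q^t]$ is at most $C\sigma^{1-2\delta}\|y\|_2$. Likewise, the $L^2(\dd t)$-norm of $q_t^t$ is at most $C(L\sigma^\beta+\sigma\|y\|_2)$. Now \eqref{one} follows from \eqref{comm1}, \eqref{sizes} and \eqref{Ysizes}.

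For the improved bound write $\Lambda(q^t)=\Lambda(\tilde q^t)+\Lambda^{\tilde B}(\bar q^t)+\Lambda^k(\bar q^t)$. By the preceding estimates, $q_t^t$ and the first two terms contribute $\preceq\sigma^{H-3\delta}\ell^{1/2}$. For the last term, set $T_s=1_{(s,1]}\Theta^k(s,\cdot)\in L^2[0,1]$, with $T_s=0$ for $s\ge1$, and $J_s=y_s(e)T_s$, with $J_s=0$ for $s\notin[0,1]$. As $\int\varphi=0$,
\[
\Lambda^k(\bar q^t)=\int\varphi(\rho/\sigma)(J_{t+\rho}-J_t)\dd\rho .
\]
It is thus enough to prove that
\begin{equation}\label{J}
\sup_{0<\rho\le\sigma}\|J-\tau_\rho J\|_{L^2(\R\times[0,1])}\preceq\sigma^{1-H}\ell .
\end{equation}

By \eqref{ThetaW}, $T_s$ is obtained from $u$ by an integral operator with kernel $C(z'/z)^\alpha/(z+z')$ on $(0,\infty)^2$. This kernel is homogeneous of degree $-1$, and $\int_0^\infty z^{\alpha-1/2}(1+z)^{-1}\dd z<\infty$. It is therefore bounded on $L^2$ \cite[Theorem 319]{HLP}, so $\|T_s\|_2\le C\|u\|_2$.

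Let $k^*$ be the Hardy--Littlewood maximal function of $\dot k$. The kernel in the definition of $\Theta^k$ is monotone, so
\begin{align*}
|\Theta^k(s-\rho,r)|&\le Ck^*(s-\rho)\,(r-s+\rho)^{-\alpha},&&r>s-\rho,\\
|\Theta^k(s,r)-\Theta^k(s-\rho,r)|&\le Ck^*(s)\big((r-s)^{-\alpha}-(r-s+\rho)^{-\alpha}\big),&&r>s .
\end{align*}
Integration in $r$ gives $\|T_s-T_{s-\rho}\|_2\le C\rho^{1-H}(k^*(s)+k^*(s-\rho))$. Since $1/(1-H)>4$, \eqref{K1} and the maximal inequality bound the norms of $\dot k$ and $k^*$ in $L^4[-1,1]$ by $C\|u\|_2$.

Next, \eqref{Uvar} gives $|U_s-U_{s-\rho}|\le C(\tilde N\rho^\beta+\int_{s-\rho}^s|\dot k|)$. Using \eqref{K1}, the $L^4$-bound on $\dot k$, and \eqref{K2} near the endpoints of $[0,1]$, we obtain
\[
\|y-\tau_\rho y\|_{L^2(\R)}\le C\big(\tilde N\rho^\alpha\|u\|_2+\rho\|u\|_2^2\big).
\]
As $J_s-J_{s-\rho}=(y_s-y_{s-\rho})(e)T_{s-\rho}+y_s(e)(T_s-T_{s-\rho})$, the left side of \eqref{J} is at most
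\[
C\big(\tilde N\sigma^\alpha+\sigma\|u\|_2+\sigma^{1-H}\big)\|u\|_2^2 .
\]
This proves \eqref{J}, because $\alpha>1-H$ and $\sigma^H\ell^{1/2}\le1$.

\medskip
\textbf{Step 3: The size of $Z^\sigma$.}
For $\sigma\le\eps$ we show that
\begin{align}
\big(\EE_\nu\|Z^\sigma\|_2^2\big)^{1/2}&\le C\sigma^{-3\delta}\big(\sigma^{3H-1}\ell+\sigma^{2H}\ell^{3/2}\big),\label{Z1}\\
\big(\EE_\nu\|Z^\sigma\|_\HH^2\big)^{1/2}&\le C\sigma^{-3\delta}\big(\sigma^{3H-2}\ell+\sigma^{H}\ell^{3/2}\big)\qquad\text{if }H>\tfrac34.\label{Z2}
\end{align}
Since $\dd W=\dd\tilde W+u\,\dd s$, the It\^o isometry gives
\begin{equation}\label{Xi}
\EE_\nu\,\Xi(h)^2\le2\,\EE_\nu\big[(1+\|u\|_2^2)\|\Lambda(q(h))\|_2^2\big].
\end{equation}
Let $\varphi^0=a\,(\chi-\chi(2\,\cdot))$ and $\varphi^1(r)=r\varphi^0(r)$. Then
\begin{align*}
A_\sigma(s,t)&=\sigma^{2H-1}\big(t\varphi^0_t(s)+\tfrac\sigma2\varphi^1_t(s)\big)+\tfrac12\sigma^{2H}\big(\varphi^1(t/\sigma)-\varphi^1(s/\sigma)\big),\\
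\partial_tA_\sigma(s,t)&=\sigma^{2H-2}\big(\sigma\varphi^0_t(s)-t\dot\varphi^0_t(s)-\tfrac\sigma2\dot\varphi^1_t(s)\big)+\tfrac12\sigma^{2H-1}\dot\varphi^1(t/\sigma),
\end{align*}
where $\dot\varphi^i_t(s)=\dot\varphi^i((s-t)/\sigma)$. The functions $\varphi^0,\dot\varphi^0,\dot\varphi^1$ have integral zero. By Step 2 and \eqref{Xi}, the first group of terms on each line contributes at most the right side of \eqref{Z1} or \eqref{Z2}, respectively.

The other terms are products $\zeta(t)\phi(s)$ with $\|\phi\|_\infty+\|\dot\phi\|_1\le C$. Here $\|\zeta\|_2\le C\sigma^{2H}$ on the first line, and $\|\zeta\|_2\le C\sigma^{2H-1/2}\le C\sigma^H$ on the second. By \eqref{BV} and \eqref{Ysizes}, $\|q(\phi e)\|_\beta\preceq\ell^{1/2}$, so $\|\Lambda(q(\phi e))\|_2\preceq\ell$. By \eqref{Xi}, each such term contributes at most $C\|\zeta\|_2\ell^{3/2}$. This proves \eqref{Z1} and \eqref{Z2}.

\medskip
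\textbf{Step 4: The entropy as a derivative.}
On $[0,1]$ split $\tilde B$ into the adapted paths
\[
B^\flat_t=\frac1\eps\int_{t-\eps}^t\tilde B_{s\vee0}\,\dd s,\qquad B^\sharp=\tilde B-B^\flat .
\]
We have $\|\dot B^\flat\|_\infty\le C\tilde N\eps^{\beta-1}$ and $\|\dot B^\flat\|_\beta\le C\tilde N/\eps$. By \eqref{march}, $B^\flat=Kw$ for an adapted $w$ with $\|w\|_2\preceq\eps^{-1/2-\delta}$.

Also $\|B^\sharp\|_\infty\le C\tilde N\eps^\beta$ and $\|B^\sharp\|_\beta\le C\tilde N$. Thus \eqref{young} gives $|\int_s^t\dd\tilde Y(B^\sharp)|\le CL\tilde N\eps^\beta|t-s|^\beta$ for $|t-s|\le\eps$. We subdivide longer intervals into pieces of length at most $\eps$, and use \eqref{K2} for $\int y(B^\sharp)\dd s$. This yields
\[
\|q(B^\sharp)\|_\beta\preceq\eps^{2\beta-1}+\eps^\beta\ell^{1/2}.
\]
By \eqref{comm1} and \eqref{kappa}, the number $\mathcal R=\EE_\nu\la u,\Lambda(q(B^\sharp))-w\ra_{L^2[0,1]}$ satisfies
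\[
|\mathcal R|\le C\ell\big(\eps^{2\beta-1}+\eps^\beta\ell^{1/2}\big)+C\ell^{1/2}\eps^{-1/2-\delta}\le\ell/2
\]
once $\ell_0$ is large enough.

Theorem \ref{IBP} gives
\[
\EE[\partial_kf]=\EE_\nu\|u\|_2^2,\qquad\EE[\partial_{\tilde B}f]=\EE[\partial_{B^\flat}f]+\EE[\partial_{B^\sharp}f]=\EE[D_{B^\sharp}f]-\mathcal R .
\]
Now $\partial_k=\partial_B-\partial_{\tilde B}$ and $B-B^\sharp=k+B^\flat$. Hence Theorem \ref{scal} yields
\begin{equation}\label{master}
\EE_\nu\|u\|_2^2=\EE[D_Zf]+\mathcal R,\qquad Z=k+B^\flat+\frac1H\Big(V^\eps+\sum_{j\ge0}Z^{\sigma_j}\Big).
\end{equation}
The series converges by \eqref{Z1}. It follows that $\EE[D_Zf]\ge\ell/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\frac{\ell^2}4\le\EE\Big[\frac{\|Df\|_2^2}f\Big]\,\EE_\nu\|Z\|_2^2,\qquad\frac{\ell^2}4\le\EE\Big[\frac{\|\nabla f\|_\HH^2}f\Big]\,\EE_\nu\|Z\|_\HH^2 ,
\end{equation}
the second inequality being valid whenever $Z\in L^2(\nu;\HH)$.

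\medskip
\textbf{Step 5: Conclusion.}
Under $\nu$, the process $V^\eps-V^\eps[u]$ has the $\PP$-law of $V^\eps$. By Lemma \ref{V}(3) and \eqref{Z1},
\[
\big(\EE_\nu\|Z\|_2^2\big)^{1/2}\le C\big(\ell^{1/2}+\eps^{H-1}+\eps^{3H-1-3\delta}\ell+\eps^{2H-3\delta}\ell^{3/2}\big).
\]
Our choice of $\kappa$ ensures $\kappa(1-H)<\frac12$, $\kappa(3H-1)>\frac12$ and $2H\kappa>1$. For small $\delta$ the right side is therefore at most $C\ell^{1/2}$, and \eqref{CS} proves the first assertion.

Let $H>\frac34$ and $\kappa=\frac23$. For small $\delta$, the series in \eqref{master} converges in $L^2(\nu;\HH)$ by \eqref{Z2}, and
\begin{align*}
\big(\EE_\nu\|Z\|_\HH^2\big)^{1/2}&\le C\big(\eps^{H-2}+\eps^{H-3/2}\ell^{1/2}+\eps^{3H-2-3\delta}\ell+\eps^{H-3\delta}\ell^{3/2}\big)\\
&\le C\ell^{\frac32-\frac{2H}3+2\delta}.
\end{align*}
By \eqref{CS}, $\EE[\|\nabla f\|_\HH^2/f]\ge c\ell^{4H/3-1-4\delta}$. It remains to take $4\delta\le\frac{4H}3-1-\theta$.
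\end{proof}

\begin{remark}
The representation of entropy by the drift $u$ is due to F\"ollmer \cite{Fo}. Its use for functional inequalities on Wiener space is developed by Lehec \cite{Le}.
\end{remark}

\subsection{Logarithmic Sobolev inequality and spectral gaps}

\begin{thm}[\textbf{Logarithmic Sobolev inequality ($L^2$ case)}]\label{LSI}
Let $M$ be compact and $H\in(\frac12,1)$. There is $C=C(M,H)$ such that
\[
\Ent_{\mu_H}(G^2)\le C\,\E_{L^2}(G,G),\qquad G\in\D(\E_{L^2}).
\]
In particular, $\LL_{L^2}$ has a spectral gap.
\end{thm}

\begin{thm}[\textbf{Spectral gap (O-U case)}]\label{gap}
Let $M$ be compact and $H\in(\frac34,1)$. There is $C=C(M,H)$ such that
\[
\Var_{\mu_H}(G)\le C\,\E_{OU}(G,G),\qquad G\in\D(\E_{OU}).
\]
Moreover, if $0<\theta<\frac{4H}3-1$ and $\EE G^2=1$, then
\[
\EE[G^2\log^\theta(\e+G^2)]\le C_\theta\big(\E_{OU}(G,G)+1\big).
\]
\end{thm}

\begin{proof}[{\bf Proof of Theorems \ref{LSI} and \ref{gap}}]
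Let $(\E,\theta)$ be either $(\E_{L^2},1)$, or $(\E_{OU},\theta)$ as in Theorem \ref{gap}. By density and Fatou's lemma it suffices to consider $G\in\F C$, and we assume $\EE G^2=1$. For $n\ge1$ put
\[
G_n=2^n\big(1-\chi(2^{-n-1}G)\big),\qquad m_n=\EE G_n^2 .
\]
The gradient of $G_n$ vanishes outside $\{2^n<|G|<2^{n+1}\}$, so $\sum_n\E(G_n,G_n)\le C\E(G,G)$. In addition,
\[
4^n\PP(|G|\ge2^{n+1})\le m_n\le4^n\PP(|G|>2^n)\le1 .
\]

Suppose that $m_n\ge2^{-n}$ and $\ell:=n\log8\ge\ell_0$. The density $G_n^2/m_n$ is at most $\e^\ell$ and is supported on an event of probability at most $4^{-n}$. By Jensen's inequality, its entropy is at least $n\log4=2\ell/3$. Hence Proposition \ref{key} applies to $f=(G_n^2+s)/(m_n+s)$ for small $s>0$, and gives $n^\theta m_n\le C\E(G_n,G_n)$. The remaining indices contribute at most a constant to $\sum_nn^\theta m_n$. Therefore
\begin{equation}\label{defective}
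\EE[G^2\log^\theta(\e+G^2)]\le C+C\sum_{n\ge1}n^\theta m_n\le C\big(\E(G,G)+1\big).
\end{equation}

Now assume also that $\EE G=0$. By \eqref{L1} and \eqref{defective}, for a large fixed $\lambda$,
\[
1\le\lambda\,\EE|G|+\EE[G^2;|G|>\lambda]\le C\lambda\,\E(G,G)^{1/2}+\tfrac12\big(\E(G,G)+1\big).
\]
Thus $\E(G,G)\ge c$, which is the Poincar\'e inequality. This completes the proof of Theorem \ref{gap}.

For $\E=\E_{L^2}$ and general $G$, we use Rothaus' inequality \cite{Ro},
\[
\Ent(G^2)\le\Ent\big((G-\EE G)^2\big)+2\Var(G).
\]
By \eqref{defective}, the right side is at most $C(\E(G,G)+\Var(G))$. By the Poincar\'e inequality, this is at most $C\E(G,G)$.
\end{proof}

\begin{remark}
$(1)$ The dyadic truncation is standard; see \cite{BCLS}. For the removal of a defect by means of a weak form of the Poincar\'e inequality, see Aida \cite{Ai} and R\"ockner--Wang \cite{RW}.

$(2)$ The threshold $\frac34$ can be read from Step 5. The error terms require $\eps\ll\ell^{-1/(2H)}$, while a gap requires $\eps^{H-3/2}\ell^{1/2}\le C\ell$. These conditions are compatible exactly when $H>\frac34$. We do not claim that the threshold is sharp.
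\end{remark}

\section{Failure of the logarithmic Sobolev inequality (O-U case)}

In this section we test the inequality on exponentials of linear functionals of $B$. For a suitable oscillating coefficient, the curvature term cancels the leading part of the gradient.

\begin{counterexample}[\textbf{Logarithmic Sobolev inequality (O-U case)}]\label{counter}
Let $M$ be a compact locally symmetric space with at least one plane of positive sectional curvature, for instance $S^d$ with $d\ge2$. Let $H\in(\frac12,1)$. Then there is no constant $C$ such that
\begin{equation}\label{LSIOU}
\Ent_{\mu_H}(G^2)\le C\,\E_{OU}(G,G),\qquad G\in\D(\E_{OU}).
\end{equation}
\end{counterexample}

\begin{proof}
Since the curvature is parallel, $R_{U_t}=R$ is constant. Choose orthonormal $e_1,e_2$ maximizing $\kappa_0=\la R(e_1,e_2)e_2,e_1\ra$, so that $\kappa_0>0$. The first variation shows that $R(e_1,e_2)$ preserves their span. We identify this plane with $\mathbb C$. For $p,z,z'\in\mathbb C$ we then have
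\begin{equation}\label{plane}
R(p,z)=\Imm(\bar zp)\,R(e_2,e_1),\qquad R(e_2,e_1)z'=i\kappa_0z' .
\end{equation}

\medskip
\textbf{Step 1: Linear functionals of $B$.}
Let $p\in C_c^\infty((0,1);\R^d)$ and $\Phi=\int_0^1\la p,\dd B\ra$. Put
\[
Q_p(x,x')_r=\int_r^1\Big(\int_s^1R(p_t,\dd x_t)\Big)\dd x'_s=\int_r^1R(p_t,\dd x_t)(x'_t-x'_r).
\]
We claim that
\begin{equation}\label{gradPhi}
\Phi\in\D(\E_{OU}),\qquad(\nabla\Phi)'=p+Q_p(B,B).
\end{equation}

Embed $M$ isometrically in $\R^{d'}$. Extend the tangent projection to a smooth compactly supported field $\Pi$ of symmetric matrices, and let $\Gamma_x(v)=[\partial_v\Pi(x),\Pi(x)]$. For any $\beta$-H\"older path $x$ in $\R^{d'}$, solve $\dd O=\Gamma_x(\dd x)O$ with $O_0=I$, and set
\[
\tilde\Phi(x)=\int_0^1\la O_tU_0p_t,\dd x_t\ra .
\]
For $x=\gamma$ we have $O_tU_0=U_t$, so $\tilde\Phi(\gamma)=\Phi$. The matrices $O_t$ are orthogonal, and $\|O\|_\beta\le C\|x\|_\beta$ as in \eqref{Uvar}. The derivative of $O$ in a direction $y$ is
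\[
O_t\int_0^tO^{-1}\big((\partial_y\Gamma)_x(\dd x)+\Gamma_x(\dd y)\big)O .
\]
Since $\beta+\frac12>1$, \eqref{young} gives
\[
|\partial_y\tilde\Phi(x)|\le C(1+\|x\|_\beta)^C(\|y\|_\infty+\|y\|_{1/2}).
\]

Let $\pi_jx$ be the piecewise linear path whose value at each node $l/j$ is the average of $x$ against a smooth probability density on $[0,1]$ supported within $1/j$ of that node. The linear maps $\pi_j$ are uniformly bounded in the H\"older norms of orders $\beta$ and $\frac12$, and $\pi_j\gamma\to\gamma$ in the H\"older norm of order $\eta$. Thus $\Phi_j=\tilde\Phi(\pi_j\gamma)$ belongs to $\F C$ and converges to $\Phi$ in $L^2$. Taking $y=\pi_j(Uh)$ above gives $\|\nabla\Phi_j\|_\HH\le CN^C$. Hence $\Phi\in\D(\E_{OU})$.

Formula \eqref{adj} holds for the regular function $\Phi$ and extends by continuity to the closed gradient. As $B|_{[0,1]}=\int_0^\cdot U^{-1}\dd\gamma$ is a function of $\gamma$, this identifies $\la\nabla\Phi,h\ra_\HH$, for $h\in C_c^\infty((0,1];\R^d)$, with
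\[
D_h\Phi=\int_0^1\la p,\dd h\ra+\iint_{s<t}\la p_t,R(h_s,\dd B_s)\dd B_t\ra .
\]
By the symmetries of $R$, the last integrand equals $\la h_s,R(p_t,\dd B_t)\dd B_s\ra$. This proves \eqref{gradPhi}.

\medskip
\textbf{Step 2: A consequence of \eqref{LSIOU}.}
Put $z=a'*p$ and $b=\int_0^\cdot z\,\dd t$. For $0<T\le1$ let
\[
\Phi_T=T^{-2H}\int_0^T\la p(t/T),\dd B_t\ra,\qquad G^2=\exp\big(\Phi_T-\tfrac12\Var\Phi_T\big).
\]
By truncation and the chain rule, $G\in\D(\E_{OU})$ and $\nabla G=\frac12G\nabla\Phi_T$. We have
\[
\Ent(G^2)=\tfrac12\Var\Phi_T=\tfrac12T^{-2H}\la p,z\ra_{L^2}.
\]
By the Cameron--Martin theorem, the path $(B_{Tt})_{t\in[0,1]}$ has under $G^2\PP$ the law of $b+T^HB$. By \eqref{gradPhi}, $(\nabla\Phi_T)'$ vanishes after time $T$, and at time $Tr$ it equals $T^{-2H}(p+Q_p(B_{T\cdot},B_{T\cdot}))_r$. Therefore \eqref{LSIOU} implies
\begin{equation}\label{test}
\la p,z\ra_{L^2}\le CT^{1-2H}\,\EE\big\|p+Q_p(b+T^HB,\,b+T^HB)\big\|_2^2 .
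\end{equation}

\medskip
\textbf{Step 3: Choice of $p$.}
Take $\phi\in C^\infty(\R;[\frac12,1])$ with $\phi=1$ on $[\frac13,\frac23]$ and $\phi=\frac12$ outside $(\frac14,\frac34)$. Take a real $\chi_0\in C_c^\infty(0,1)$ with $\chi_0=1$ on $[\frac14,\frac34]$. For large $n$ define
\[
\omega=n^\phi,\qquad\vartheta=\int_0^\cdot\omega\,\dd t,\qquad w=\frac{\chi_0\,\omega^{2H}}{\lambda_H\sqrt{\alpha\kappa_0}},\qquad p=w\,\e^{i\vartheta}.
\]
We write $O^*(X)$ for a quantity bounded by $C(\log n)^CX$. A smooth function belongs to $S^m$ if it and each of its derivatives are $O^*(\omega^m)$ pointwise. For example, $\omega^m\in S^m$ and $w\in S^{2H}$. One integration by parts gives
\begin{equation}\label{osc}
\int_r^{r'}g\,\e^{i\vartheta}\dd t=O^*\Big(\sup_{\operatorname{supp}g}\omega^{m-1}\Big),\qquad g\in S^m,\quad r,r'\in[0,1].
\end{equation}
We claim that on $[0,1]$,
\begin{equation}\label{WKB}
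z=\lambda_H\e^{i\vartheta}\Big(\omega^{-2\alpha}w+2i\alpha\,\omega^{-H}(\omega^{-H}w)'\Big)+O^*(\omega^{-1}).
\end{equation}

Fix $t$ and insert $\chi(r\log n)$ in the integral $z(t)=\int a'(r)p(t+r)\dd r$. The complementary part is $O(n^{-1})$ by repeated integration by parts, since $\omega\ge\sqrt n$. In the remaining part, $\omega(t+r)/\omega(t)$ lies between two positive constants. The substitution $v=(\vartheta(t+r)-\vartheta(t))/\omega(t)$ turns this part into
\[
\e^{i\vartheta(t)}\int a'(v)\e^{i\omega(t)v}g(v)\dd v,\qquad g(v)=\chi(r\log n)\,w(t+r)\Big(\frac rv\Big)^{2\alpha-1}\frac{\dd r}{\dd v}.
\]
The function $g$ is smooth and supported in a fixed interval, with $\|g\|_{C^4}=O^*(\omega(t)^{2H})$. From $r=v-\frac{\omega'}{2\omega}v^2+\cdots$ we get $g(0)=w$ and $g'(0)=w'-Hw\omega'/\omega$, all evaluated at $t$. By Fourier inversion,
\begin{align*}
\int a'(v)\e^{i\omega v}g(v)\dd v&=\frac{\lambda_H}{2\pi}\int|\omega+\xi|^{-2\alpha}\hat g(\xi)\dd\xi\\
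&=\lambda_H\big(\omega^{-2\alpha}g(0)+2i\alpha\,\omega^{-2H}g'(0)\big)+O\big(\omega^{-2\alpha-2}\|g\|_{C^4}\big).
\end{align*}
Here we used Taylor's formula for $|\xi|\le\omega/2$, together with $|\hat g(\xi)|\le C\|g\|_{C^4}(1+|\xi|)^{-4}$. This proves \eqref{WKB}.

\medskip
\textbf{Step 4: The cancellation.}
From \eqref{WKB} and \eqref{osc} we obtain
\begin{equation}\label{energy}
\la p,z\ra_{L^2}\ge cn^{2H+1},\qquad\sup_{[0,1]}|b|=O^*(1).
\end{equation}
Formula \eqref{WKB} also gives $\Imm(\bar zp)=-\alpha\lambda_H(\omega^{-2H}w^2)'+O^*(n^{2\alpha})$. Hence
\[
m(s):=\kappa_0\int_s^1\Imm(\bar zp)\dd t=m_0(s)+m_1(s),\qquad m_0=\lambda_H^{-1}\chi_0^2\,\omega^{2H},
\]
where $m_1(1)=0$ and $m_1'=O^*(n^{2\alpha})$. By \eqref{plane},
\[
p(r)+Q_p(b,b)_r=\int_r^1(-p'+im_0z)\dd s+i\int_r^1m_1\dd b .
\]
The last integral is $O^*(n^{2\alpha})$ by \eqref{BV} and \eqref{energy}. In the first one, \eqref{WKB} gives
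\[
-p'+im_0z=\e^{i\vartheta}\big(i(\chi_0^2-1)\omega w+\tilde g\big)+O^*(n^{2\alpha}),\qquad \tilde g\in S^{2H}.
\]
The function $(\chi_0^2-1)\omega w\in S^{2H+1}$ is supported where $\omega=\sqrt n$. Since $2\alpha<H$, \eqref{osc} yields
\begin{equation}\label{cancel}
\|p+Q_p(b,b)\|_\infty=O^*(n^H+n^{2\alpha})=O^*(n^H).
\end{equation}

We now bound the random terms, uniformly in $r$. Both $Q_p(b,B)_r$ and $Q_p(B,b)_r$ are integrals of deterministic functions against $\dd B$. These functions are bounded by $C\|m\|_\infty$ and $C\|p\|_\infty\sup_{[0,1]}|b|$, respectively, and so are $O^*(n^{2H})$. As $a'$ is locally integrable, both second moments are $O^*(n^{4H})$.

For $Q_p(B,B)_r$, expand the second moment of the Riemann sums by Wick's formula. All covariances of increments of $B$ are nonnegative, so
\[
\EE|Q_p(B,B)_r|^2\le C\|p\|_\infty^2\sum_{j,l}\EE\Big|\int_r^1(B^j_t-B_r^j)\dd B^l_t\Big|^2\le Cn^{4H}.
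\]

Finally take $T=1/n$. By \eqref{cancel} and these bounds, the expectation in \eqref{test} is $O^*(n^{2H})$. With \eqref{energy}, inequality \eqref{test} becomes
\[
n^{2H+1}\le C(\log n)^Cn^{4H-1}.
\]
Since $H<1$, this is false for large $n$.
\end{proof}

\begin{remark}
$(1)$ For $H\in(\frac34,1)$ and $M$ as in Counterexample \ref{counter}, Theorem \ref{gap} shows that $\E_{OU}$ has a spectral gap but no logarithmic Sobolev inequality. By \cite{WW}, this cannot happen for real Volterra--Gaussian processes.

$(2)$ Where $\chi_0=1$, the path $b$ follows, to leading order, a circle of curvature $\sqrt{(H-\frac12)\kappa_0}$. This is the fractional counterpart, of order $r=H+\frac12$, of the $r$-harmonic circles of geodesic curvature $\sqrt{(r-1)\kappa_0}$ known for integers $r\ge2$; see Maeta \cite{Ma}.
\end{remark}

\end{document}
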